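# An Adaptive Smoothing Method for Distributed Stochastic Optimization with Cube-Root Communication Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\mu$-strongly convex finite-sum problems on a master/workers architecture. Each local objective is the sum of a $\beta$-similar part and an arbitrary convex part whose Hessian has trace at most $\tau$. The best similarity-based methods need order $\sqrt{(\beta+\tau)/\mu}$ communication rounds for such problems. We give a deterministic method that needs $\widetilde O(1+\sqrt{\beta/\mu}+(\tau/\mu)^{1/3})$ rounds, exchanges only vectors, and does not require a Lipschitz Hessian. The bound is independent of the dimension and is tight up to logarithms for support-respecting methods. The method relies on a smoothing that each worker computes locally: deterministic methods that collect only ordinary gradients cannot attain the bound. For stochastic optimization with $N$ samples and losses of bounded Hessian trace, statistical accuracy is reached in $\widetilde O(N^{1/6})$ rounds with any number of workers.

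## I. Introduction

When a learning problem is spread over many machines, communication is often the scarcest resource. A basic model is the convex stochastic problem

$$\min_{x\in\mathbb R^d}\boldsymbol F(x):=\mathbb E_\xi f(x,\xi),\tag{1}$$

with $N$ independent samples divided equally among $m$ nodes. Node 1 is the master. In one round it broadcasts a point, and every worker replies with $O(d)$ numbers. We want to reach error of order $N^{-1/2}$ with few rounds $T$ and many workers.

*1) Sample average approximation.* Problem (1) reduces to the regularized empirical problem

$$\min_{x\in\mathbb R^d}F(x):=\frac1m\sum_{k=1}^m f_k(x),\tag{2}$$

where node $k$ stores $f_k$, and $F$ is $\mu$-strongly convex with $\mu$ of order $N^{-1/2}$. For smooth losses, accelerated gradient descent takes $\widetilde O(N^{1/4})$ rounds. Accelerated distributed variance reduction takes $\widetilde O(1+m^{1/2}N^{-1/4})$ rounds [2]. Here $O(\cdot)$ hides constants and $\widetilde O(\cdot)$ also hides logarithms.

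*2) Exploiting statistical similarity.* Suppose that $\|\nabla^2F-\nabla^2f_k\|\le\beta$ everywhere, that $\nabla^2F$ is $L$-Lipschitz, and that the starting point is within distance $R_0$ of the solution. Agafonov et al. [1] proved that a restarted accelerated cubic Newton method reduces an initial gap $\Delta_0$ to $\varepsilon$ in

$$O\left(\sqrt{\frac\beta\mu}\log\frac{\Delta_0}\varepsilon+\Big(\frac{LR_0}\mu\Big)^{1/3}\right)\tag{3}$$

rounds. For (1), this gives $\widetilde O(N^{1/6})$ rounds with up to $N^{2/3}$ workers.

Sokolov et al. [3], using the method of [4], lowered the exponent $1/3$ to $2/7$. If the master solves local proximal problems, the second term disappears [5], [6], and Kovalev et al. [6] obtain $O((1+\sqrt{\beta/\mu})\log(\Delta_0/\varepsilon))$. This matches the lower bound of Arjevani and Shamir [7]. Client sampling reduces the number of messages [8], but fewer rounds require a finer description of how the local objectives differ.

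*3) Exploiting the trace of the Hessian.* Many losses have a Hessian whose trace is bounded by a dimension-free constant $\tau$. Liu et al. [9] minimize such a *quadratic* with $\widetilde O((\tau/\mu)^{1/3})$ gradients. For general convex functions they assume a Lipschitz Hessian as well, and obtain $\widetilde O(\varepsilon^{-3/7})$. Karmarkar, O'Carroll and Sidford [10] obtain a related gain for matrix games from the bilinear structure. To our knowledge, no round complexity with exponent below $1/2$ was known for general convex functions under a trace bound alone.

### A. Our contribution

We let each $f_k$ contain, besides a $\beta$-similar part, an arbitrary convex part with Hessian trace at most $\tau$. Our main result, Theorem 2, is the communication bound

$$O\left(\Big(\ell\sqrt{\frac\beta\mu}+\ell^5\Big(1+\frac\tau\mu\Big)^{1/3}\Big)\log\frac{\Delta_0}\varepsilon\right),\qquad \ell=\ln\Big(e+\frac\tau\mu\Big).\tag{4}$$

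For $\tau=0$, the assumption is that of [1] without the Lipschitz Hessian, and (4) is the optimal bound of [6]. For $\tau>0$, the methods of [1], [3], [6] must use the similarity constant $\beta+\tau$. Thus (4) lowers the exponent of $\tau/\mu$ from $1/2$ to $1/3$, with no term in $L$.

Theorem 3 shows that both exponents in (4) are optimal for support-respecting methods. It also shows that deterministic methods that collect only ordinary gradients, including those of [1], [3], [6], cannot improve the exponent $1/2$. Table I gives the consequences for (1).

**Table I.** Rounds needed to reach error $O(N^{-1/2})$, omitting logarithms and problem constants.

| Method | Uses | $T$ | $T$ at $m=N$ |
|---|---|---|---|
| Accelerated cubic Newton [1] | similarity, Lipschitz Hessian | $N^{1/6}+m^{1/4}$ | $N^{1/4}$ |
| Distributed AINE [3] | similarity, Lipschitz Hessian | $N^{1/7}+m^{1/4}$ | $N^{1/4}$ |
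| Gradient sliding [6] | similarity | $m^{1/4}$ | $N^{1/4}$ |
| Variance reduction [2] | smoothness | $1+m^{1/2}N^{-1/4}$ | $N^{1/4}$ |
| Subspace search [9] | trace, Lipschitz Hessian | $N^{3/14}$ | $N^{3/14}$ |
| This paper | trace | $N^{1/6}$ | $N^{1/6}$ |

The gain concerns communication only. We treat local computation as free and exact. Our nodes evaluate integrals and solve convex programs, which costs much more than a step of [1]. Every reply consists of function values and a gradient, and the master uses only their averages.

Several ingredients have precedents. Gaussian smoothing with a fixed covariance is used in [11], [12]. Controlling a changing matrix by an entropy along a dyadic tree is an idea of [10]. The master combines the center-of-gravity method [13], exponential weights with a constraint on the mean [14], contracting proximal steps [15], and an extragradient correction as in [6]. Cutting planes and line searches were combined with acceleration in [16]. The new elements are a smoothing with optimized covariance, the small-ball estimate that it satisfies, and a method that turns this estimate into (4).

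## II. Smoothed Approximation for the Finite-Sum Problem

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The Bregman divergence of $\phi$ is $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. We denote a solution of (2) by $x_F^*$ and put $F^*=F(x_F^*)$. From now on, constants in $O(\cdot)$ are absolute.

### A. Similarity up to a bounded trace

**Assumption 1.** Node $k$ knows a splitting $f_k=h_k+g_k$ into $C^2$ functions such that, for all $x$ and $k$:

1. $h=\frac1m\sum_kh_k$ is convex and $\|\nabla^2h(x)-\nabla^2h_k(x)\|\le\beta$;
2. $g_k$ is convex and $\operatorname{tr}\nabla^2g_k(x)\le\tau$.

Put $g=\frac1m\sum_kg_k$. Both $\nabla^2g$ and $\nabla^2g_k$ lie between $0$ and $\tau I$, so

$$\|\nabla^2F(x)-\nabla^2f_k(x)\|\le\beta+\tau.\tag{5}$$

### B. Adaptive smoothing

At each point, $g$ has few directions of large curvature. These directions may, however, change completely from one iterate to the next. We approximate $g$ by a function for which every such change must be paid for in Bregman divergence.

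Fix $\sigma>0$ and $0<\lambda\le\tau$. Let $Z\sim\mathcal N(0,I)$, and put

$$p=2\ln(e\tau/\lambda),\qquad \rho=\frac{\sigma}{4\sqrt p},\qquad \varphi(t)=e^t-1-t.$$

Node $k$ replaces $g_k$ by

$$\tilde g_k(x)=\min_{S=S^\top}\Big\{\mathbb E\,g_k(x+SZ)+\frac{\lambda\sigma^2}{p}\operatorname{tr}\varphi\big(p(I-S/\sigma)\big)\Big\}.\tag{6}$$

Let $\tilde g=\frac1m\sum_k\tilde g_k$ and $D=D_{\tilde g}$.

**Lemma 1.** *The function $\tilde g$ is convex, has a $\tau$-Lipschitz gradient, and satisfies $g\le\tilde g\le g+\tau\sigma^2/2$. There is a map $W:\mathbb R^d\to\mathbb R^{md\times d}$ such that, for all $x,y$ and all $u$ with $\|u\|\le\rho$,*

$$\|W(x)\|_F^2\le\tau,\tag{7}$$

$$D(x+u,x)\le6\|W(x)u\|^2+4\lambda\|u\|^2,\tag{8}$$

$$\rho^2\|W(x)-W(y)\|_F^2\le D(x,y).\tag{9}$$

*Proof.* It suffices to treat $m=1$. The general case follows by stacking the matrices $W_k/\sqrt m$.

The objective in (6) is jointly convex in $(x,S)$, and it is strictly convex and coercive in $S$. So $\tilde g$ is convex and the minimizer $S_x$ is unique. Jensen's inequality gives $\tilde g\ge g$. Choosing $S=\sigma I$ gives the upper bound, because

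$$\frac{d}{dt}\mathbb E\,g(x+\sqrt tZ)=\frac12\mathbb E\operatorname{tr}\nabla^2g(x+\sqrt tZ)\le\frac\tau2.$$

Freezing $S=S_x$ in (6) gives a $\tau$-smooth majorant of $\tilde g$ that touches it at $x$. Hence $\tilde g$ is differentiable, $\nabla\tilde g(x)=\mathbb E\nabla g(x+S_xZ)$, and $D(x+u,x)\le\tau\|u\|^2/2$. By convexity, $\nabla\tilde g$ is $\tau$-Lipschitz.

*The optimal covariance.* Write $S=S_x$, $X=X_x=p(I-S/\sigma)$ and $H=\mathbb E\nabla^2g(x+SZ)$. By Gaussian integration by parts, the optimality condition in (6) is

$$HS+SH=2\lambda\sigma(e^X-I).$$

In an eigenbasis of $S$, with eigenvalues $s_i$, this reads

$$H_{ii}s_i=\lambda\sigma\big(e^{p(1-s_i/\sigma)}-1\big),\qquad H_{ij}(s_i+s_j)=0\quad(i\ne j).$$

If $s_i>\sigma$, the first equation has a nonnegative left side and a negative right side. If $s_i\le\sigma/2$, its left side is at most $\tau\sigma/2$ and its right side is at least $(e-1)\tau\sigma$. Therefore $\sigma/2<s_i\le\sigma$. It follows that $X\succeq0$, that $H$ is diagonal in this basis, and that

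$$\lambda(e^X-I)\preceq H\preceq2\lambda(e^X-I).$$

Define $W(x)=\sqrt\lambda\,(e^{X/2}-I)$. For $b\ge1$ we have $(b-1)^2\le b^2-1\le2(b-1)^2+1$. Hence

$$W(x)^2\preceq H\preceq4W(x)^2+2\lambda I.\tag{10}$$

Taking traces proves (7).

*Proof of (8).* Let $\|u\|\le\rho$ and $v=S^{-1}u$, so that $\|v\|^2\le1/(4p)\le1/8$. Shift the Gaussian and split according to whether $\langle v,Z\rangle\le1$:

$$\mathbb E\nabla^2g(x+u+SZ)=\mathbb E\big[\nabla^2g(x+SZ)\,e^{\langle v,Z\rangle-\|v\|^2/2}\big]\preceq eH+\tau\,\mathbb P\{\langle v,Z+v\rangle>1\}I.$$

The probability is at most $\mathbb P\{\langle v,Z\rangle>1/2\}\le e^{-p/2}\le\lambda/\tau$. So the frozen majorant has Hessian at most $eH+\lambda I$ on the ball of radius $\rho$ around $x$. Together with (10), this gives (8).

*Proof of (9).* At $(y,S_y)$, the objective in (6) has gradient $(\nabla\tilde g(y),0)$. Thus $D(x,y)$ is its Bregman divergence between $(x,S_x)$ and $(y,S_y)$. The first summand in (6) contributes a nonnegative amount, so

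$$D(x,y)\ge\frac{\lambda\sigma^2}p\operatorname{tr}\big(e^{X_x}-e^{X_y}-e^{X_y}(X_x-X_y)\big).$$

Let $(a_i,u_i)$ and $(b_j,v_j)$ be orthonormal eigenpairs of $X_x$ and $X_y$. Since $\varphi(t)\ge(e^{t/2}-1)^2$, the trace equals

$$\sum_{i,j}\langle u_i,v_j\rangle^2e^{b_j}\varphi(a_i-b_j)\ge\sum_{i,j}\langle u_i,v_j\rangle^2\big(e^{a_i/2}-e^{b_j/2}\big)^2=\frac{\|W(x)-W(y)\|_F^2}{\lambda}.$$

As $\sigma^2/p\ge\rho^2$, (9) follows. ∎

### C. Gradients along a trajectory

For an integer $t\ge1$, let $t^-$ be obtained by changing the lowest nonzero binary digit of $t$ to zero. Every $t\le n$ reaches $0$ in at most $J=\lceil\log_2(n+1)\rceil$ such steps.

**Lemma 2.** *Let $x_0,\dots,x_n$ satisfy $\sum_{t=1}^nD(x_{t^-},x_t)\le\mathcal D$, where $\mathcal D>0$. Put $\bar d=(J+2)(\tau+\mathcal D/\rho^2)/\lambda$. For $\delta>0$, let*

$$\mathcal U=\{u:\ |\langle\nabla\tilde g(x_t)-\nabla\tilde g(x_0),u\rangle|\le\delta\ \text{ for all }t\le n\}.$$

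*Then, for every $s>0$,*

$$-\ln\mathbb P\{sZ\in\mathcal U\}=O\left(\frac{s^2J^2\lambda\mathcal D}{\delta^2}+\bar d\,\ln\Big(2+\frac{s^2\tau J\mathcal D\bar d}{\delta^2}\Big)\right).\tag{11}$$

*Proof.* Put $D_t=D(x_{t^-},x_t)$, $v_t=\nabla\tilde g(x_t)-\nabla\tilde g(x_{t^-})$ and $B_t=W(x_t)-W(x_{t^-})$. Smoothness and convexity give $\|v_t\|^2\le2\tau D_t$. Define

$$Q=W(x_0)^\top W(x_0)+\sum_{t=1}^nB_t^\top B_t.$$

By (7) and (9), $\operatorname{tr}Q\le\tau+\mathcal D/\rho^2$. The Cauchy–Schwarz inequality along the path from $t$ to $0$ gives $\|W(x_t)u\|^2\le(J+1)\langle Qu,u\rangle$ for every $t$.

Let $V$ be spanned by the eigenvectors of $Q$ with eigenvalue above $\lambda/(J+1)$, together with the vectors $v_t$ for which $D_t>\lambda\rho^2$. Then $\dim V\le\bar d$. Let $P$ be the orthogonal projector onto $V^\perp$. We claim that

$$\|Pv_t\|\le11\sqrt{\lambda D_t}\quad\text{for all }t.\tag{12}$$

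This is clear if $D_t=0$ or $D_t>\lambda\rho^2$. Otherwise, take any $u\perp V$ of norm $\sqrt{D_t/\lambda}\le\rho$. The inequality $D(x_{t^-}+u,x_t)\ge0$ and (8) give

$$\langle v_t,u\rangle\le D_t+D(x_{t^-}+u,x_{t^-})\le D_t+10\lambda\|u\|^2=11D_t,$$

which proves (12).

We also have $\|\nabla\tilde g(x_t)-\nabla\tilde g(x_0)\|\le\sqrt{2\tau J\mathcal D}$. So, for an orthonormal basis $(e_i)$ of $V$, the set $\mathcal U$ contains the intersection of the slabs

$$|\langle Pv_t,u\rangle|\le\frac\delta{2J},\qquad|\langle e_i,u\rangle|\le\frac\delta{2\sqrt{2\tau J\mathcal D\bar d}}.$$

By Šidák's inequality [17], the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. A standard normal variable $\zeta$ satisfies $-\ln\mathbb P\{|b\zeta|\le1\}=O(\ln(1+b^2))$. Summing over the slabs and using (12) proves (11). ∎

## III. Achieving the Cube-Root Bound for Finite-Sum Optimization

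We first give a method that reduces the gap of a convex problem by a constant factor, and then restart it.

The master keeps two objects. The first is a point $(x_t,\eta_t)$ in the epigraph of $h$. The second is a log-concave distribution $\pi_t$ on pairs $w=(z,r)\in\mathbb R^d\times\mathbb R$, where $z$ is a guess for the solution and $r$ is a guess for $\tilde g(z)$. Each iteration tries a short step towards the mean guess. The step either lowers the objective or moves $\pi_t$ closer to a distribution centered at the solution. Lemma 2 limits how often the second outcome can occur.

If $\tau\le\beta$, we first move each $g_k$ into $h_k$. By (5), this replaces $(\beta,\tau)$ by $(2\beta,0)$. We may therefore assume that $\tau=0$ or $\tau>\beta$.

Given $\Delta,R>0$ and a sufficiently large absolute constant $C_0\ge124$, set

$$\delta=\frac\Delta{16},\qquad\kappa=\frac{\tau R^2}\Delta,\qquad\nu=(1+\kappa)^{1/3},\qquad\ell=\ln(e+\kappa),$$

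$$n=\Big\lceil C_0\big(\sqrt{\beta R^2/\Delta}+\ell^4\nu\big)\Big\rceil,\qquad\theta=\frac{12}n,\qquad s^2=\frac{10R^2}n.\tag{13}$$

If $\tau>0$, use (6) with $\sigma^2=2\delta/\tau$ and $\lambda=\tau/\nu$. If $\tau=0$, then $g$ is affine and we take $\tilde g=g$. In both cases $\tilde F=h+\tilde g$ satisfies $F\le\tilde F\le F+\delta$.

---

**Algorithm 1: Smoothed Accelerated Centroid Method**

**Input:** $x_0,\Delta,R$.

**Step 0.** Collect $h(x_0)$, $\tilde g(x_0)$ and $\nabla\tilde g(x_0)$. Move the tangent of $\tilde g$ at $x_0$ from $\tilde g$ to $h$, so that $\tilde g(x_0)=0$ and $\nabla\tilde g(x_0)=0$. Set

$$\eta_0=h(x_0),\qquad\Lambda=\eta_0-8\delta,\qquad\pi_0=\mathcal N(x_0,s^2I)\otimes\mathcal N\big(0,(\tau R^2+\Delta)^2\big).$$

For $t=1,\dots,n$, perform Steps 1–4 with $y(z)=(1-\theta)x_{t-1}+\theta z$.

**Step 1.** Let $\bar z=\mathbb E_{\pi_{t-1}}z$ and $\bar y=y(\bar z)$. Collect $h(\bar y)$ and $\nabla h(\bar y)$, and form

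$$\hat h(x)=h(\bar y)+\langle\nabla h(\bar y),x-\bar y\rangle+D_{h_1}(x,\bar y)+\tfrac\beta2\|x-\bar y\|^2,$$

$$\hat c(z,r)=\theta^{-1}\big(\hat h(y(z))-(1-\theta)\eta_{t-1}\big)+r-\Lambda.$$

**Step 2.** Let $A(\chi)=\ln\mathbb E_{\pi_{t-1}}e^{\langle\chi,w\rangle}$, with convex conjugate $A^*$. Compute

$$\hat w=(\hat z,\hat r)=\arg\min\big\{A^*(w)+[\hat c(w)]_+/\delta:\ \|z-x_0\|\le R\big\}.$$

Let $\hat\pi\propto\pi_{t-1}e^{\langle\chi,w\rangle}$ be the exponential tilt with mean $\hat w$. Let $a$ be minus the last coordinate of $\chi$.

**Step 3.** Collect $h$ and $\nabla h$ at $\hat y=y(\hat z)$. Consider the triangle with vertices $(x_{t-1},\eta_{t-1})$, $(x_{t^-},\eta_{t^-})$ and $(\hat y,h(\hat y))$. Find a point $(x_t,\eta_t)$ in it such that

$$l_t(x)+\eta\ge\tilde g(x_t)+\eta_t-\delta/n\quad\text{at every vertex }(x,\eta),\tag{14}$$

where $l_t(x)=\tilde g(x_t)+\langle\nabla\tilde g(x_t),x-x_t\rangle$.

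**Step 4.** With $q=\nabla\hat h(\hat y)-\nabla h(\hat y)$ and $\mathcal H_t=\{(z,r):l_t(z)\le r\}$, set

$$\pi_t\propto\hat\pi\,e^{a\langle q,z\rangle}\mathbf 1_{\mathcal H_t}.$$

**Output:** $x_n$.

---

We use two standard facts.

- **(F1)** If a probability density is the density of $\pi_0$ times a log-concave function, its covariance is at most that of $\pi_0$ [18]. This class contains all $\pi_t$ and $\hat\pi$, and it is closed under exponential tilts. Hence its members satisfy $\ln\mathbb Ee^{\langle v,z-\mathbb Ez\rangle}\le s^2\|v\|^2/2$.
- **(F2)** Under a log-concave density, every half-space containing the mean has probability at least $1/e$ [19].

**Theorem 1.** *Let Assumption 1 hold, and suppose that $F(x_0)-F^*\le\Delta$ and $\|x_0-x_F^*\|\le R$. Then Algorithm 1 returns a point with $F(x_n)-F^*\le\frac34\Delta$. The number of communication rounds is*

$$O\left(\ell\sqrt{\frac{\beta R^2}\Delta}+\ell^5\Big(1+\frac{\tau R^2}\Delta\Big)^{1/3}\right).$$

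*Proof.* **1. The steps are well defined.** Fix an iteration, and define $c$ like $\hat c$ but with $h$ in place of $\hat h$. The function $\hat h-h$ has Hessian between $0$ and $2\beta I$, and it vanishes at $\bar y$ together with its gradient. So $c$ and $\hat c$ are convex, $\nabla\hat c(\hat w)-\nabla c(\hat w)=(q,0)$, and

$$0\le\hat c(\hat w)-c(\hat w)\le\beta\theta\|\hat z-\bar z\|^2,\qquad\|q\|\le2\beta\theta\|\hat z-\bar z\|.\tag{15}$$

By (F1), $A$ has bounded Hessian, so $A^*$ is strongly convex. The domain of $A^*$ contains the interior of the support of $\pi_{t-1}$. In particular, it contains $(x_0,r)$ for large $r$. Hence $\hat w$ exists and is unique, and the subdifferential sum rule applies. It gives a vector $\chi$ with $\nabla A(\chi)=\hat w$ and a number $a\in[0,1/\delta]$ such that

$$a\,\hat c(\hat w)=\frac{[\hat c(\hat w)]_+}{\delta},\qquad\langle\chi+a\nabla\hat c(\hat w),w-\hat w\rangle\ge0\ \text{ whenever }\|z-x_0\|\le R.\tag{16}$$

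The vector $\chi$ is unique because $A$ is strictly convex. Since $r$ is unconstrained and $\partial_r\hat c=1$, this $a$ is the number defined in Step 2.

By induction, $\eta_t\ge h(x_t)$ and $\|x_t-x_0\|\le R$. Appendix A implements Step 3 in $O(\ln(2+\kappa n))$ rounds. Since $\tau=0$ or $\tau>\beta$, this is $O(\ell)$. The total is $O(n\ell)$ rounds, as claimed.

**2. The trajectory has small total divergence.** Put

$$\Phi_t=\tilde g(x_t)+\eta_t\ge F(x_t),\qquad\Psi_t=\Phi_t-t\delta/n.$$

Applying (14) at the first two vertices gives

$$\Psi_t\le\Psi_{t-1},\qquad D(x_{t^-},x_t)\le\Phi_{t^-}-\Phi_t+\delta/n\le\Psi_{t^-}-\Psi_t.$$

The length $t-t^-$ takes at most $J$ values, and intervals $[t^-,t]$ of the same length do not overlap. Also $\Psi_0\le F^*+17\delta$ and $\Psi_n\ge F^*-\delta$. Therefore

$$\sum_{t=1}^nD(x_{t^-},x_t)\le18J\delta.\tag{17}$$

If $\tilde F(x_F^*)+2\delta>\Lambda$, then

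$$F(x_n)\le\Phi_0+\delta=\Lambda+9\delta<F^*+12\delta,$$

and the theorem holds. From now on we assume that

$$\tilde F(x_F^*)+2\delta\le\Lambda.\tag{18}$$

**3. A comparison distribution.** Let $\mathcal U$ be the set in Lemma 2 for the completed trajectory. Let $\pi^*$ be the law of an independent pair $(z,r)$ such that:

- $z-x_F^*$ is distributed as $sZ$ conditioned on $\mathcal U$;
- $r$ is uniform on $[\tilde g(x_F^*)+\delta,\ \tilde g(x_F^*)+3\delta]$.

Since $\mathcal U$ is symmetric, $\pi^*$ has mean $w^*=(x_F^*,\tilde g(x_F^*)+2\delta)$. It is supported in every $\mathcal H_t$, because $l_t(z)\le l_t(x_F^*)+\delta\le r$. In every iteration, convexity of $h$ and (18) give

$$c(w^*)\le h(x_F^*)+\tilde g(x_F^*)+2\delta-\Lambda\le0.\tag{19}$$

Let $\mathcal K_t=\mathrm{KL}(\pi^*\|\pi_t)$. Since $0\le\tilde g(x_F^*)\le\tau R^2/2$, the coordinate $r$ contributes $O(\ell)$ to $\mathcal K_0$. Thus

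$$\mathcal K_0\le\frac{R^2}{2s^2}-\ln\mathbb P\{sZ\in\mathcal U\}+O(\ell).$$

The first term equals $n/20$. If $\tau=0$, the second term is zero.

If $\tau>\beta$, we apply Lemma 2 with $\mathcal D=18J\delta$. In this case

$$p=O(\ell),\qquad\rho^2=\frac{\delta}{8\tau p},\qquad\bar d=O(J^2\ell\nu),\qquad J=O(\ell\ln C_0).$$

Using $n\ge\nu$, the right side of (11) is

$$O\Big(\frac{J^3\nu^2}n+\bar d\ln(2+\kappa J^2\bar d)\Big)=O(\ell^4\nu\ln^3C_0).$$

Since $n\ge C_0\ell^4\nu$, a sufficiently large absolute $C_0$ ensures in both cases that

$$\mathcal K_0<n/10.\tag{20}$$

**4. One iteration.** The definition of $\hat\pi$, the identity $A^*(\hat w)=\langle\chi,\hat w\rangle-A(\chi)$, and (16) give

$$\mathrm{KL}(\pi^*\|\hat\pi)-\mathcal K_{t-1}=-\langle\chi,w^*-\hat w\rangle-A^*(\hat w)\le a\langle\nabla\hat c(\hat w),w^*-\hat w\rangle-\frac{\|\hat z-\bar z\|^2}{2s^2}.$$

The lower bound on $A^*(\hat w)$ used here follows from (F1) by conjugation. Next, the Cauchy–Schwarz inequality and (F1) give

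$$\begin{aligned}\mathcal K_t-\mathrm{KL}(\pi^*\|\hat\pi)&=-a\langle q,x_F^*-\hat z\rangle+\ln\mathbb E_{\hat\pi}\big[e^{a\langle q,z-\hat z\rangle}\mathbf 1_{\mathcal H_t}\big]\\&\le-a\langle q,x_F^*-\hat z\rangle+a^2s^2\|q\|^2+\tfrac12\ln\hat\pi(\mathcal H_t).\end{aligned}$$

The inner products in these two bounds add up to $a\langle\nabla c(\hat w),w^*-\hat w\rangle$. By convexity, (19), (15) and (16), this sum is at most

$$-a\,c(\hat w)\le-\frac{[\hat c(\hat w)]_+}\delta+\frac{\beta\theta}\delta\|\hat z-\bar z\|^2.$$

Put $\omega=\beta\theta s^2/\delta=1920\,\beta R^2/(n^2\Delta)\le1/8$. After bounding $\|q\|$ by (15), the total coefficient of $\|\hat z-\bar z\|^2/s^2$ is at most $\omega+4\omega^2-\frac12<0$. Hence

$$\mathcal K_t\le\mathcal K_{t-1}-\frac{[\hat c(\hat w)]_+}\delta+\frac12\ln\hat\pi(\mathcal H_t).\tag{21}$$

In particular, $\mathcal K_t$ is nonincreasing.

**5. Counting the iterations.** Call an iteration *successful* if $\hat c(\hat w)\le\delta$ and $l_t(\hat z)\le\hat r$.

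If the first condition fails, (21) lowers $\mathcal K_t$ by at least $1$. If the second fails, (F2) gives $\hat\pi(\mathcal H_t)\le1-1/e$, and (21) lowers $\mathcal K_t$ by at least $1/5$. Since $\mathcal K_n\ge0$, (20) shows that more than $n/2$ iterations are successful.

In a successful iteration, apply (14) at the third vertex and use $l_t(x_{t-1})\le\tilde g(x_{t-1})$:

$$\begin{aligned}\Phi_t-\delta/n&\le l_t(\hat y)+h(\hat y)\\&\le(1-\theta)\Phi_{t-1}+\theta\big(\Lambda+c(\hat w)+l_t(\hat z)-\hat r\big)\\&\le\Phi_{t-1}-\theta(\Phi_{t-1}-\Lambda-\delta).\end{aligned}$$

Suppose that $\Psi_n>\Lambda+2\delta$. Then every $\Phi_t$ exceeds $\Lambda+2\delta$, so each successful iteration lowers $\Psi_t$ by at least $\theta\delta$. This gives $\Psi_n<\Phi_0-6\delta=\Lambda+2\delta$, a contradiction. Therefore

$$F(x_n)\le\Psi_n+\delta\le\Lambda+3\delta=\Phi_0-5\delta\le F^*+12\delta=F^*+\tfrac34\Delta.\qquad∎$$

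Under strong convexity, a bound on the gap also bounds the distance to the solution. So Algorithm 1 can be restarted.

---

**Algorithm 2: Restarted Smoothed Accelerated Centroid Method**

**Input:** $x^{(0)}$, $\mu>0$, and $\Delta_0\ge F(x^{(0)})-F^*$.

For $j=0,1,\dots$, put $\Delta_j=(3/4)^j\Delta_0$. Let $x^{(j+1)}$ be the output of Algorithm 1 on the input $\big(x^{(j)},\Delta_j,\sqrt{2\Delta_j/\mu}\big)$.

---

**Theorem 2.** *Let Assumption 1 hold and let $F$ be $\mu$-strongly convex. Then Algorithm 2 satisfies*

$$\frac\mu2\|x^{(j)}-x_F^*\|^2\le F(x^{(j)})-F^*\le(3/4)^j\Delta_0.$$

*For $0<\varepsilon\le\Delta_0/2$, it reaches accuracy $\varepsilon$ within the number of rounds given in (4).*

*Proof.* Suppose that the gap at $x^{(j)}$ is at most $\Delta_j$. Strong convexity gives $\|x^{(j)}-x_F^*\|^2\le2\Delta_j/\mu$. So Theorem 1 applies and bounds the next gap by $\Delta_{j+1}$. Every call has $R^2/\Delta=2/\mu$, and $\lceil\log_{4/3}(\Delta_0/\varepsilon)\rceil$ calls suffice. ∎

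Suppose that, as in [1], only a radius $R_0\ge\|x_0-x_F^*\|$ is known. Then let $x^{(0)}$ minimize

$$F(x_0)+\langle\nabla F(x_0),x-x_0\rangle+D_{f_1}(x,x_0)+\tfrac{\beta+\tau}2\|x-x_0\|^2.$$

By (5), this model lies between $F$ and $F+(\beta+\tau)\|x-x_0\|^2$. So one extra round allows the choice $\Delta_0=(\beta+\tau)R_0^2$.

If $F$ is only convex, add $\varepsilon\|x-x_0\|^2/(2R_0^2)$ to every $h_k$ and solve to accuracy $\varepsilon/2$. Theorem 2 then gives accuracy $\varepsilon$ for $F$ in

$$\widetilde O\Big(1+\sqrt{\beta R_0^2/\varepsilon}+(\tau R_0^2/\varepsilon)^{1/3}\Big)$$

rounds.

We now compare (4) with lower bounds. Let $x_0=0$, and let $E_j$ be the span of the first $j$ coordinate vectors. Call a method *support-respecting* if the following holds for every node and every $j$. If the node's functions are invariant under simultaneously negating all coordinates after the $j$th, and it has received only vectors in $E_j$, then it sends and outputs only vectors in $E_j$.

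This is a version of the restriction in [7], and it permits exact local minimization. Algorithm 2 satisfies it, since its vectors are uniquely defined by formulas that commute with these reflections.

**Theorem 3.** *Let $m\ge2$, $T\ge1$ and $\mu,R>0$. Suppose that a $T$-round method guarantees error below $\mu R^2/2$, in every dimension, on all $\mu$-strongly convex problems satisfying Assumption 1 and $\|x_F^*\|\le R$.*

*(a) If the method is support-respecting, then $T=\Omega\big(\sqrt{\beta/\mu}+(\tau/\mu)^{1/3}\big)$.*

*(b) If the method is deterministic and the workers return only values and gradients of $h_k$ and $g_k$ at the broadcast point, then $T\log(2T)=\Omega(\sqrt{\tau/\mu})$, even when $\beta=0$.*

The proof adapts classical constructions [7], [20] and is given in Appendix B. Part (a) shows that (4) is tight up to logarithms. Part (b) explains why our workers report gradients of the modified functions (6).

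We do not know whether the splitting in Assumption 1 can be replaced by a bound on the nuclear norm of $\nabla^2F-\nabla^2f_k$.

## IV. Application to Stochastic Optimization

We return to problem (1). Suppose that every $f(\cdot,\xi)$ is convex, $C^2$ and $L_0$-Lipschitz, with $\operatorname{tr}\nabla^2f(x,\xi)\le\tau$. Let $x^*$ solve (1), with $\|x^*-x_0\|\le R$.

The case of interest is when $\tau$ does not grow with $d$. For logistic regression with features in the unit ball, $\tau=1/4$. For log-linear models with features in the unit ball, the Hessian is a covariance of the features, so $\tau=1$ for any number of labels.

**Corollary 1.** *For $N\ge2$ and any number $m\le N$ of nodes holding equal shares of the sample, Algorithm 2 finds $x^T$ with*

$$\mathbb E\boldsymbol F(x^T)-\boldsymbol F(x^*)\le\frac{6L_0R}{\sqrt N}\qquad\text{in}\qquad T=\widetilde O\left(1+\Big(\frac{\tau R}{L_0}\Big)^{1/3}N^{1/6}\right)\ \text{rounds}.$$

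*Proof.* Put $\mu=L_0/(R\sqrt N)$ and $h_k(x)=\frac\mu2\|x-x_0\|^2$. Let $g_k$ be the empirical loss of node $k$. Then Assumption 1 holds with $\beta=0$. The stability bound for regularized empirical minimization [21, Corollary 13.8] states that

$$\mathbb E\boldsymbol F(x_F^*)-\boldsymbol F(x^*)\le\frac{\mu R^2}2+\frac{4L_0^2}{\mu N}=\frac{9L_0R}{2\sqrt N}.$$

Since $\|\nabla F(x_0)\|\le L_0$, we may take $\Delta_0=L_0^2/(2\mu)$. Apply Theorem 2 with $\varepsilon=\Delta_0/N^2$. It gives $\|x^T-x_F^*\|\le R/\sqrt N$, which adds at most $L_0R/\sqrt N$ to the error. ∎

For these losses, the round count $N^{1/6}$ of [1] therefore extends from $N^{2/3}$ workers to $N$ workers. No Lipschitz Hessian and no concentration of the local Hessians is needed. Among the bounds in Table I, ours is the smallest when $m\gg N^{5/6}$. For fewer workers, variance reduction [2] remains better.

## Appendix

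### A. The search in Step 3

Parametrize the triangle affinely by $b\in\triangle=\operatorname{conv}\{0,e_1,e_2\}\subset\mathbb R^2$, and let $\phi(b)=\tilde g(x(b))+\eta(b)$. Put $\zeta=\delta/n$ and $M=8\tau R^2+\zeta$. The $x$-components of the edges have length at most $2R$, so $\phi$ is convex and $M$-smooth on $\mathbb R^2$. One round evaluates $\phi$ and $\nabla\phi$ at a point.

For $b\in\mathbb R^2$, let $b^+$ be the projection of $b-\nabla\phi(b)/M$ onto $\triangle$. The projection inequality and smoothness give

$$\langle\nabla\phi(b^+),b'-b^+\rangle\ge-3M\|b-b^+\|\quad\text{for all }b'\in\triangle.$$

So $b^+$ satisfies (14) whenever $\|b-b^+\|\le\zeta/(3M)$.

Suppose that this test fails, and let $b^*$ minimize $\phi$ on $\triangle$. The gradient mapping inequality [22] states that

$$\langle b-b^+,b-b^*\rangle\ge\tfrac12\|b-b^+\|^2.$$

Hence the half-plane $\{b':\langle b-b^+,b-b'\rangle\ge0\}$ contains the disc of radius $\zeta/(6M)$ around $b^*$.

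Start from the square $[-1,2]^2$, which contains this disc. Repeatedly test the centroid of the current polygon, and intersect the polygon with the half-plane if the test fails. By (F2), each cut multiplies the area by at most $1-1/e$. The disc always survives, so the search stops after $O(\ln(2+M/\zeta))=O(\ln(2+\kappa n))$ rounds.

### B. Proof of Theorem 3

Both instances have the form $F=G+\frac\mu2\|x\|^2$, where $G$ is convex and has a minimizer of norm $R$. Then $\|x_F^*\|\le R$ and

$$F(x)-F^*\ge G(x)-\min G-\mu R^2/2.$$

So the output $x^T$ of the method must satisfy

$$G(x^T)-\min G<\mu R^2.\tag{22}$$

In this appendix, subscripts on $x$ denote coordinates.

*(a)* Let $d=n=2T+2$ and

$$G(x)=\frac\alpha2\Big[\Big(\frac R{\sqrt n}-x_1\Big)^2+\sum_{j=1}^{n-1}(x_j-x_{j+1})^2\Big].$$

Number the squares $0,\dots,n-1$. Split the nodes into two groups, each of size at least $m/3$. Give the even squares to one group and the odd squares to the other, scaled so that the average over the nodes is $G$. Each local piece has Hessian norm at most $6\alpha$ and Hessian trace at most $3\alpha n$.

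The regularizer goes into $h_k$. Assumption 1 then holds if the pieces are placed in $h_k$ with $\alpha=\beta/6$. It also holds if they are placed in $g_k$ with $\alpha=\tau/(3n)$.

Negating the coordinates after the $j$th changes only square $j$. No node holds two consecutive squares. So a node that has received only vectors in $E_j$ sends only vectors in $E_{j+1}$.

It follows that $x^T\in E_{2T+1}$, so its last coordinate is zero. The Cauchy–Schwarz inequality gives $G(x^T)\ge\alpha R^2/(2n^2)$, whereas $\min G=0$. By (22), $n^2>\beta/(12\mu)$ and $n^3>\tau/(6\mu)$.

*(b)* Let $n=T+1$ and $\gamma=\lceil\log_2(n+1)\rceil+1$. Fix a smooth, even, convex function $\psi$ with $\psi(t)=|t|$ for $|t|\ge1$. Consider the $n+1$ affine functions

$$-x_i-i\gamma\quad(1\le i\le n),\qquad-2n\gamma.$$

Combine them along a binary tree of depth at most $\gamma-1$, using the smoothed maximum $(u,v)\mapsto\frac12(u+v+\psi(u-v))$. The result $G_0$ is convex and is at least as large as every leaf.

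The gradient of $G_0$ is a convex combination of the gradients of the leaves. A child with positive weight is within $1$ of its parent, so only leaves within $\gamma-1$ of $G_0$ contribute. Each level of the tree increases the bound on the Hessian trace by at most $2\max\psi''$. Hence $\operatorname{tr}\nabla^2G_0=O(\gamma)$.

If $x\in E_j$ with $j<n$, then the leaves $i=j+2,\dots,n$ lie at least $\gamma$ below leaf $j+1$. So $\nabla G_0(x)\in E_{j+1}$ and $G_0(x)\ge-n\gamma$.

At $\bar x=2n\gamma(1,\dots,1)$, only the constant leaf contributes. Thus $\bar x$ is a minimizer, $G_0(\bar x)\le-2n\gamma+\gamma$, and $\|\bar x\|^2=4n^3\gamma^2$.

Rescale the argument and the values of $G_0$ to obtain $G_1$, with a minimizer of norm $R$ and Hessian trace at most $\tau/2$. On $E_{n-1}$, the gap of $G_1$ is $\Omega(\tau R^2/(n\gamma)^2)$. For a matrix $U\in\mathbb R^{2n\times n}$ with orthonormal columns, set

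$$G(x)=G_1(U^\top x),\qquad h_k=\frac\mu2\|x\|^2,\qquad g_1=0,\qquad g_k=\frac m{m-1}G\quad(k\ge2).$$

Count the output as query $n$. Choose column $i$ of $U$ after query $i$ is made, orthogonal to the first $i$ queries and to the earlier columns. Then $U^\top$ maps query $i$ into $E_{i-1}$, and the reply depends only on the first $i$ columns. The construction is therefore consistent for a deterministic method.

It gives $U^\top x^T\in E_{n-1}$, and (22) yields $n\gamma=\Omega(\sqrt{\tau/\mu})$. ∎
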